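# Menu Size for Independent Goods via Bregman Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This manuscript determines how many menu entries are needed to extract a $1-\varepsilon$ fraction of the optimal revenue from an additive buyer with independent, possibly unbounded, values for $n$ goods. For every fixed $n\ge2$, the answer is $\Theta(\varepsilon^{-n})$. The upper bound agglomerates buyer types under the Bregman divergence of a nondifferentiable utility function. The lower bound, previously $\Omega(\varepsilon^{-1/4})$, already holds for i.i.d. values with a bounded continuous density.

## 1. Introduction

Given $n$ goods and one additive buyer, whose values $x\in\mathbb R^n_+$ are drawn from a known distribution $F$, a truthful sale proceeds as follows (Hart & Nisan, 2013).

1. The seller posts a *menu* of entries $(q,t)\in[0,1]^n\times\mathbb R_+$, which includes $(0,0)$.
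2. The buyer picks an entry maximizing $\langle q,x\rangle-t$, with ties going to the higher price.
3. The buyer pays $t$ and receives good $i$ with probability $q_i$.

Let $\mathrm{Rev}(F)$ be the supremum of the expected payment, and $\mathrm{Rev}_k(F)$ the supremum over menus with at most $k$ nonzero entries. Exact optimality can require infinitely many entries, even for two i.i.d. goods (Daskalakis et al., 2017). The question here is how many are required for approximate optimality.

### 1.1. Independent goods

Babaioff et al. (2017) define the *revenue approximation complexity* $\mathsf C(n,\varepsilon)$ as the least $k$ such that $\mathrm{Rev}_k(F)\ge(1-\varepsilon)\mathrm{Rev}(F)$ for every product distribution $F$ on $\mathbb R^n_+$. For fixed $n$, their upper bound is $\varepsilon^{-O(n)}$. Gonczarowski (2018) proves a lower bound of $\Omega(\varepsilon^{-1/4})$ and leaves the tight rate open, explicitly including the product and i.i.d. cases.

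There was reason to hope for an exponent that does not grow with $n$. Independence reduces the sample complexity of this problem from exponential to polynomial (Dughmi et al., 2014; Gonczarowski & Weinberg, 2018), and for fixed $\varepsilon$ it permits menus of size linear in $n$ (Lin et al., 2026). Finding the true exponent meets two obstacles.

**Unbounded values.** Independent values can have finite revenue and infinite mean. Truncating them at height $\mathrm{poly}(1/\varepsilon)$ and rounding to a grid costs extra powers of $1/\varepsilon$.

**Few degrees of freedom.** A lower bound of $\varepsilon^{-n}$ must force fine structure in all $n$ directions, but an i.i.d. instance is specified by one function of one variable. Changing this function affects whole slabs of types, and the leading effect can be exploited by simple posted prices.

### 1.2. Contribution

**Theorem 1.1.** *For every $n\ge2$ there are $c,C>0$ such that the following hold for all $\varepsilon\in(0,c]$.*

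*(a) Every product distribution $F$ on $\mathbb R^n_+$ has $\mathrm{Rev}_k(F)\ge(1-\varepsilon)\mathrm{Rev}(F)$ for $k\ge C\varepsilon^{-n}$.*

*(b) There is a continuous density on $[0,1]$, bounded by $C$, whose $n$-fold product $F$ has $\mathrm{Rev}_k(F)<\mathrm{Rev}(F)-\varepsilon$ for $k\le c\varepsilon^{-n}$.*

Revenue on the unit cube is at most $n$, so $\mathsf C(n,\varepsilon)=\Theta(\varepsilon^{-n})$. The same rate holds for additive loss with independent or i.i.d. values in $[0,1]$. Deterministic communication complexity is the logarithm of menu size (Babaioff et al., 2017), and is therefore $n\log_2(1/\varepsilon)+O(1)$.

The dependence of the constants on $n$ is not tracked. The density in (b) depends on $\varepsilon$, as the definition of $\mathsf C$ allows, whereas Gonczarowski's bound uses a single density.

Section 2 identifies payments with Bregman divergences, Section 3 bounds the cost of agglomeration, and Section 4 turns clusters into menus, giving (a). Section 5 shows that small menus cannot follow certain oscillations. Section 6 builds an i.i.d. instance with many optimal mechanisms, and Section 7 breaks the tie with such an oscillation, giving (b). Longer proofs are deferred to the appendices.

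### 1.3. Related work

The starting point is the work of Telgarsky & Dasgupta (2012), who define Bregman divergences for nondifferentiable convex functions and cluster greedily by the resulting merge cost. The formula for payments in terms of directional derivatives is due to Hart & Reny (2015). Bergemann et al. (2021) treat finite menus as quantizers in a different pricing model.

The pigeonhole analysis of greedy merging follows Kartowsky & Tal (2019), who consider entropy. It is combined here with the coordinates of Minty (1962), and on a unit cube it recovers the polyhedral approximation rate of Dudley (1974). Discounting prices to repair incentives is an idea attributed to Nisan (Balcan et al., 2008); with it, Hart & Nisan (2013) obtain $O(\varepsilon^{-4})$ entries for two bounded goods. The treatment of very high values adapts the reductions of Babaioff et al. (2017).

The lower bound of Gonczarowski (2018) approximates a curved boundary of one known optimal mechanism. The present argument never identifies the optimum of its hard instance. It draws on the transformed measure of Daskalakis et al. (2017), integration along rays (Armstrong, 1996), and the Rudin–Shapiro polynomials (Rudin, 1959). The base instance is motivated by the optimality of bundling for i.i.d. exponential values (Giannakopoulos, 2015). The splitting of frequencies in Appendix C is in the spirit of Tartar (1990).

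### 1.4. Notation

Write $\sigma(x)=\sum_ix_i$, $\mathbf 1=(1,\dots,1)$, and $\mathrm i=\sqrt{-1}$. For a function $f$ of one variable, $\bar f(x):=\prod_if(x_i)$. The subdifferential, directional derivative, and conjugate of a convex function $u$ are $\partial u(x)$, $u'(x;d)$, and $u^*$ (Rockafellar, 1970). Unless stated otherwise, the positive constants $c,C$ depend only on $n$ and may change between lines.

Let $\mathcal U$ be the set of convex $u:\mathbb R^n\to\mathbb R_+$ with $u(0)=0$ and all subgradients in $[0,1]^n$. The *utility* $u(x)=\sup_{(q,t)}\langle q,x\rangle-t$ of any menu lies in $\mathcal U$. Conversely, $u\in\mathcal U$ is the utility of the menu $\{(q,u^*(q)):u^*(q)<\infty\}$. Utilities of menus with at most $k$ nonzero entries form the subset $\mathcal U_k$.

## 2. Payments

**Definition 2.1** (Telgarsky & Dasgupta, 2012). The Bregman divergence of a finite convex function $u$ is
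$$\mathsf B_u(x,y):=u(x)-u(y)+u'(y;y-x)=\max_{g\in\partial u(y)}u(x)-u(y)-\langle g,x-y\rangle.\qquad\Diamond$$

An entry $(q,t)$ chosen by type $x$ has $q\in\partial u(x)$ and $t=\langle q,x\rangle-u(x)$. Hence the highest payment compatible with $u$ is
$$s_u(x):=\mathsf B_u(0,x)=u'(x;x)-u(x).$$
It is attained by the menu built from $u^*$, and by any finite menu with utility $u$. Thus $\mathrm{Rev}(F)$ and $\mathrm{Rev}_k(F)$ are the suprema of $\mathbb E\,s_u(X)$ over $\mathcal U$ and $\mathcal U_k$.

**Example 2.2.** Selling the bundle at price $p$ gives $u=(\sigma-p)_+$. The payment is $p$ when $\sigma\ge p$ and zero otherwise. On the kink, the maximum in Definition 2.1 implements the tie-breaking rule. ◊

The following standard facts will be used freely.

- $\mathcal U$ is compact under locally uniform convergence, which implies almost everywhere convergence of gradients (Rockafellar, 1970, Theorems 10.9, 24.5, 25.5). So $\{s_u:u\in\mathcal U\}$ is compact in $L^1$ of any bounded set, and the Riemann–Lebesgue lemma holds uniformly over it.
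- The Hessian $D^2u$ is a positive semidefinite matrix of measures, dominated entrywise by $\mu_u:=\operatorname{tr}D^2u$. The mass of $\mu_u$ on a compact set is bounded uniformly over $\mathcal U$.
- In the sense of distributions, $\nabla s_u=(D^2u)x$.
- For Lipschitz $g$ with compact support,
$$\int s_u\,g=-\int u\,\big((n+1)g+\langle x,\nabla g\rangle\big).\tag{1}$$

## 3. Clustering types

Fix $u\in\mathcal U$ and a finite measure $\nu$ with bounded support.

**Definition 3.1.** A cluster is a Borel set $S$ with mass $w(S)>0$ and mean $\tau(S)$. Its cost, and the cost of merging two disjoint clusters, are
$$\phi_u(S):=\int_S\big(u(x)-u(\tau(S))\big)\,d\nu,\qquad \Delta_u(S_1,S_2):=\phi_u(S_1\cup S_2)-\phi_u(S_1)-\phi_u(S_2).\qquad\Diamond$$

For any $g\in\partial u(\tau(S))$, subtracting $\langle g,x-\tau(S)\rangle$ from the integrand leaves the integral unchanged. So $\phi_u$ is the Bregman cluster cost with one subgradient fixed per cluster. It is also the utility lost when every type in $S$ must take the entry $(g,u^*(g))$ of the center.

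**Proposition 3.2.** *For disjoint clusters with masses $w_j$, means $\tau_j$, and any $g_j\in\partial u(\tau_j)$,*
$$\Delta_u(S_1,S_2)\le\frac{w_1w_2}{w_1+w_2}\langle g_1-g_2,\tau_1-\tau_2\rangle.$$

*Proof.* Let $\tau$ be the merged mean. Then $\Delta_u=\sum_jw_j(u(\tau_j)-u(\tau))\le\sum_jw_j\langle g_j,\tau_j-\tau\rangle$, which equals the right side. □

*Agglomeration* starts from a finite partition and repeatedly performs a cheapest merge.

**Theorem 3.3.** *Let $\nu$ have mass $w$ and support in $\prod_i[0,t_i]$, where all $t_i\ge1$, and set $V=\prod_it_i$. The merges performed until at most $k\ge1$ clusters remain have total cost at most*
$$Cw\big(V/k^2+(V/k^2)^{1/n}\big).$$

Since $u$ is Lipschitz, the initial partition can have arbitrarily small cost. The same bound therefore holds for the cost of some partition into at most $k$ clusters. It depends only on the volume of the box, and under independence the mass of a dyadic box decays like the inverse of its volume.

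## 4. Discounting

A small loss in utility can hide a large loss in payment, since $s_u$ jumps at kinks. A slight rescaling about the origin removes this degeneracy.

**Lemma 4.1.** *Let $u\in\mathcal U$, $\alpha>0$, and $y=(1+\alpha)z$. If an entry $(q,t)$ satisfies $\langle q,z\rangle-t\le u(z)$ and $\langle q,y\rangle-t\ge u(y)-\delta$, then $t\ge s_u(z)-\delta/\alpha$.*

*Proof.* Convexity gives $u(y)\ge u(z)+\alpha u'(z;z)=(1+\alpha)u(z)+\alpha s_u(z)$. Also $\langle q,y\rangle-t\le(1+\alpha)u(z)+\alpha t$. Compare the two. □

Dividing all prices by $1+\alpha$ makes type $z$ choose as $y$ did before. Clustering the inflated types at cost $\phi$ therefore loses at most $\alpha\,\mathrm{Rev}(F)+\phi/\alpha$. Appendix B takes $\alpha\asymp\varepsilon$ and $\phi\asymp\varepsilon^2$, handles the tails, and proves Theorem 1.1(a).

## 5. Small menus

At scale $h$, a utility with far fewer than $h^{-n}$ pieces is, in most places, nearly affine along some direction. Its Hessian there responds only to frequencies orthogonal to that direction.

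**Definition 5.1.** Let $W(y)=\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\langle\omega,y\rangle}$, with $\Omega\subset\mathbb R^n$ finite. For a hyperplane $H$ through the origin, let $W_H$ be the part of the sum with $\omega\in H$. Call $W$ *$\xi$-flat* if $\sup|W_H|\le\xi$ for every such $H$. ◊

**Theorem 5.2.** *Let $W$ be $\xi$-flat, and let $a$ be smooth with compact support. Suppose $h\to0$ along a sequence and $u_h\in\mathcal U_{k_h}$, where $k_hh^n\to0$. Then for all $i,j$,*
$$\limsup\Big|\int a(x)W(x/h)\,d(\partial_i\partial_ju_h)\Big|\le\xi\,\sup_{u\in\mathcal U}\int|a|\,d\mu_u .$$

A product distribution can only supply polynomials which factor across coordinates. These can still be flat.

**Example 5.3.** For every power of two $N$, there are signs $r_{N,l}$ with $|\sum_{l=1}^Nr_{N,l}e^{\mathrm ilt}|\le\sqrt{2N}$ for all real $t$ (Rudin, 1959). Given a power of two $M$ and $\kappa\in(0,1]$, set, for $j=1,\dots,n$,
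$$M_j:=M^{2^{j-1}},\qquad\omega_{j,l}:=1+\frac\kappa n\Big(j-1+\frac l{M_j}\Big),\qquad P_j(t):=M_j^{-1/2}\sum_{l=1}^{M_j}r_{M_j,l}\,e^{\mathrm i\omega_{j,l}t}.$$
The $\omega_{j,l}$ are distinct points of $(1,1+\kappa]$, and $|P_j|\le\sqrt2$. Thus $W(y):=\prod_jP_j(y_j)$ has $|W|\le2^{n/2}$, and has real coefficients with $\sum c_\omega^2=1$.

Moreover, $W$ is $2^{n/2}M^{-1/2}$-flat. Indeed, let $H=v^\perp$, and let $j$ be the last index with $v_j\ne0$. Membership in $H$ determines the $j$th frequency from the earlier ones and leaves the later ones free. Hence
$$|W_H|\le(M_1\cdots M_{j-1})(M_1\cdots M_j)^{-1/2}\,2^{(n-j)/2}\le2^{n/2}M^{-1/2}.\qquad\Diamond$$

## 6. A degenerate optimum

Densities are left unnormalized until the end of Section 7.

**Theorem 6.1.** *There are $p>0$ and $\eta\in(0,1)$ with $2n\eta<p<1/\eta-1$, and a Lipschitz function $f$, positive on $(0,1/\eta)$ and zero elsewhere, with the following properties. Set*
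$$K:=[0,1/\eta]^n,\qquad Q:=\bigcup_i\{x\in K:|x_i-p|\le\eta^2,\ x_j\le\eta\text{ for all }j\ne i\}.$$

- *The function $m:=(n+1)\bar f+\langle x,\nabla\bar f\rangle$ vanishes almost everywhere on $Q$.*
- *The bundle $u_0:=(\sigma-p)_+$ maximizes $R(u):=\int s_u\bar f$ over $\mathcal U$.*
- *Every maximizer satisfies $u\ge u_0$, with equality on $K\setminus Q$.*

By (1), changing $u_0$ inside $Q$ does not change the revenue. The set $Q$ surrounds the corners of the simplex $\{x\ge0:\sigma=p\}$, where the kink of $u_0$ can be opened into a thin, strictly convex cap. This cap has room for oscillations in all $n$ directions.

## 7. Hard distributions

Let $\rho:=\eta^2/4$. Choose positive $b_2,\dots,b_n$, linearly independent over $\mathbb Q$ and with sum below $\rho/16$, and set $b_1:=p-\sum_{j\ge2}b_j$. Then $b_{j_1}+\dots+b_{j_n}=p$ only if $(j_1,\dots,j_n)$ is a permutation: size forces the index $1$ to occur exactly once, and linear independence does the rest.

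Choose disjoint closed intervals $I_j\subset(0,1/\eta)$ centered at $b_j$, so short that

- $I_{j_1}\times\dots\times I_{j_n}$ misses $\{\sigma=p\}$ unless the indices form a permutation, and
- $\sum_{j\ge2}x_j\le\rho/8$ on $I_1\times\dots\times I_n$.

Finally choose smooth $\chi_j$ supported in $I_j$, with $0\le\chi_j\le f/6$ and $\chi_j(b_j)>0$. All these choices depend only on $n$.

**Definition 7.1.** Given $M,\kappa$ as in Example 5.3 and $\Lambda,h>0$, let
$$f_h(t):=f(t)(1+h\Lambda t)+2\sum_j\chi_j(t)\operatorname{Re}P_j(t/h).$$
With $J(u):=\int s_u\,\sigma\bar f$, the *gain* of $u$ is
$$G_h(u):=\frac1h\Big(\int s_u\bar f_h-R(u_0)\Big)-\Lambda J(u_0).\qquad\Diamond$$

For small $h$, $f/2\le f_h\le2f$. The product $\bar f_h$ contains $W(x/h)$, along with unwanted waves in other directions. The tilt $1+h\Lambda t$ penalizes thick caps, and thin caps barely interact with the unwanted waves.

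**Proposition 7.2.** *There is $c_0>0$, depending only on $n$, such that for all $M,\Lambda$ and all sufficiently small $\kappa$,*
$$\liminf_{h\to0}\ \sup_{u\in\mathcal U}G_h(u)\ge3c_0.$$

**Proposition 7.3.** *There are $M,\Lambda$ such that the following holds for all sufficiently small $\kappa$. If $h\to0$ along a sequence and $u_h\in\mathcal U_{k_h}$ with $k_hh^n\to0$, then $\limsup G_h(u_h)\le c_0$.*

*Proof of Theorem 1.1(b).* Fix $M,\Lambda,\kappa$ satisfying both propositions. There is $c>0$ such that
$$\sup_{\mathcal U_k}G_h<\sup_{\mathcal U}G_h-c_0\qquad\text{whenever }h\le c\text{ and }k\le ch^{-n},$$
since counterexamples with $c\to0$ would contradict the propositions. So these menus lose more than $c_0h$ against $\bar f_h$. Normalizing $f_h$ and rescaling its support to $[0,1]$ multiplies all revenues by a common factor, bounded below independently of $h$. Take $h$ to be a suitable constant multiple of $\varepsilon$. □

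## A. Proof of Theorem 3.3

Suppose $N\ge2$ clusters remain. More than $N/2$ of them have mass at most $2w/N$. For each of these, with mean $\tau$, pick $g\in\partial u(\tau)$ and define a point $z$ by
$$z_i:=\tau_i/\sqrt{t_i}+\sqrt{t_i}\,g_i\in[0,2\sqrt{t_i}].$$
Applying $ab\le(a+b)^2/4$ in each coordinate gives $\langle g-g',\tau-\tau'\rangle\le|z-z'|^2/4$ for any two of these clusters.

The range of $z$ is covered by at most
$$\prod_i(1+2\sqrt{t_i}/r)\le1+C\sqrt V(r^{-1}+r^{-n})$$
cubes of side $r$. Let $b=\sqrt V/N$ and $r=C'(b+b^{1/n})$, with $C'$ large. The number of cubes is then an integer at most $1+N/8$, hence at most $N/2$. Two light clusters share a cube, so by Proposition 3.2 the cheapest merge costs at most
$$\frac wN\cdot\frac{nr^2}4\le\frac{Cw}N\big(V/N^2+(V/N^2)^{1/n}\big).$$
Sum over $N>k$. □

## B. Proof of Theorem 1.1(a)

Hart & Nisan (2017) prove $\mathrm{Rev}(F'\times F'')\le2(\mathrm{Rev}(F')+\mathrm{Rev}(F''))$ for independent groups of goods. Hence $\mathrm{Rev}(F)\le C\sum_i\mathrm{Rev}(F_i)$ for every product distribution. If $\mathrm{Rev}(F)=\infty$, posted prices for one good already give unbounded revenue. The case $\mathrm{Rev}(F)=0$ is trivial. So normalize $\mathrm{Rev}(F)=1$, which gives $\Pr(X_i\ge t)\le1/t$.

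It suffices to obtain revenue $1-C\varepsilon$ with $C\varepsilon^{-n}$ entries, for $\varepsilon\le1/4$. Set $\lambda=1+\varepsilon$, $T_0=\varepsilon^{-3}$, and $T=2nT_0$. Choose $u\in\mathcal U$ with $\mathbb E\,s_u(X)\ge1-\varepsilon$. Replacing $u(x)$ by $u(x_+)$ changes no payment, so assume $u(x)=u(x_+)$. Define
$$A_0:=[0,T_0]^n,\qquad A_i:=\{x\ge0:x_i>T_0,\ x_j\le1/\varepsilon\text{ for all }j\ne i\},\qquad A:=\bigcup_{i=0}^nA_i.$$

**Step 1: moving the tails to the axes.** Outside $A$, two coordinates exceed $1/\varepsilon$. Let $\pi_i=\Pr(X_i>1/\varepsilon)\le\varepsilon$. Conditioned on this event, good $i$ has optimal revenue at most $1/\pi_i$. So the types with $x_i,x_j>1/\varepsilon$, if they have positive probability, contribute at most
$$C\pi_i\pi_j(1/\pi_i+1/\pi_j+n)\le C\varepsilon.$$

Put $z(x)=x$ on $A_0$, and $z(x)=\lambda x_ie_i$ on $A_i$ for $i\ge1$. In the latter case, the entry chosen by $z(x)$ gives type $\lambda x$ utility at least $u(z(x))\ge u(\lambda x)-2n/\varepsilon$. Lemma 4.1 yields $s_u(z(x))\ge s_u(x)-2n/\varepsilon^2$. Since $\Pr(A_i)\le\varepsilon^3$,
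$$\mathbb E[s_u(z(X));A]\ge1-C\varepsilon.\tag{2}$$

**Step 2: one expensive entry per good.** Call $(q,u^*(q))$ *cheap* if $u^*(q)\le T$. Fix $i$ and let $U(t)=u(te_i)$, with right derivative $U'$. Then $u^*(q)\ge U^*(q_i)=u^*(q_ie_i)$. Let $\beta$ be the largest number with $U^*(\beta)\le T$. On the $i$th axis, the cheap entries have utility
$$U^c(t)=\max_{0\le b\le\beta}\ bt-U^*(b).$$
This equals $U(t)$ where $U'(t)\le\beta$, and $\beta t-U^*(\beta)$ elsewhere. If $U'\le\beta$ everywhere, add no entry for good $i$.

Otherwise let $\theta_0=\inf\{t:U'(t)>\beta\}$. Now $U^*$ is finite somewhere beyond $\beta$, so $U^*(\beta)=T$ by continuity. Since $U^c(\theta_0)\ge0$, it follows that $\theta_0\ge T$. Also
$$U(t)-U^c(t)=\int(t-\theta)_+\,d\nu(\theta)$$
for a measure $\nu$ on $[\theta_0,\infty)$ of mass at most $1-\beta$. By averaging, some $\theta_1\ge\theta_0$ satisfies
$$(1-\beta)\,\theta_1\Pr(\lambda X_i\ge\theta_1)\ge\int\theta\Pr(\lambda X_i\ge\theta)\,d\nu(\theta).$$
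Add the *top entry* $(e_i,\ T+(1-\beta)\theta_1)$.

Let $v$ be the utility of all cheap and top entries. If good $i$ has a top entry, then $v(te_i)=U^c(t)+(1-\beta)(t-\theta_1)_+$ for $t\ge0$; otherwise $v(te_i)=U(t)$. In both cases, $s_v(\lambda X_ie_i)-s_u(\lambda X_ie_i)$ has nonnegative mean and vanishes for $X_i\le T_0$. By independence, its integral over $A_i$ is nonnegative. On $A_0$, the entries chosen under $u$ are cheap and the top entries give negative utility, so $s_v\ge s_u$. Hence (2) holds with $v$ in place of $u$.

**Step 3: clustering.** Split $A_0$ into $O(\log^n(1/\varepsilon))$ boxes, using the intervals $[0,1],(1,2],(2,4],\dots$ in each coordinate. Give the box with indices $j\in\mathbb Z_{\ge0}^n$ the size $V_j=2^{j_1+\dots+j_n}$. By independence, its probability is at most $2^n/V_j$.

Apply Theorem 3.3 to $v$ and to the law of $\lambda^2X$ on the event that $X$ lies in this box, with
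$$k_j=\lceil\varepsilon^{-n}V_j^{-1/4}+\varepsilon^{-3/2}\rceil.$$
As $n\ge2$, the cost is at most
$$C\big(k_j^{-2}+V_j^{1/n-1}k_j^{-2/n}\big)\le C\big(\varepsilon^3+\varepsilon^2V_j^{-1/4}\big).$$
In total there are at most $C\varepsilon^{-n}$ clusters, of cost at most $C\varepsilon^2$.

Let $N=\lceil\varepsilon^{-2}\rceil$, and form a menu from

- one entry $(g,v^*(g))$ with $g\in\partial v(\tau(S))$ for each cluster $S$,
- the top entries, and
- for each $i$ and $1\le l\le N$, the entry $(be_i,u^*(be_i))$ with $b$ maximal subject to $u^*(be_i)\le lT/N$.

This menu has at most $C\varepsilon^{-n}$ entries, and its utility satisfies $\tilde v\le v$. The first group gives $\mathbb E[(v-\tilde v)(\lambda^2X);A_0]\le C\varepsilon^2$. The other two give $v-\tilde v\le\varepsilon^2T$ on the nonnegative axes.

**Step 4: discounting.** Divide all prices by $\lambda^2$. Type $x$ then selects an entry $(q,t)$ which was optimal for $\lambda^2x$, and pays $t/\lambda^2$. On $A_0$, Lemma 4.1 gives
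$$t\ge s_v(x)-(v-\tilde v)(\lambda^2x)/\varepsilon.$$
On $A_i$ with $i\ge1$, let $y=\lambda z(x)$. Then
$$\langle q,y\rangle-t\ge\tilde v(\lambda^2x)-2n/\varepsilon\ge v(y)-\varepsilon^2T-2n/\varepsilon,$$
so Lemma 4.1 gives $t\ge s_v(z(x))-C/\varepsilon^2$. Take expectations, using $\Pr(A_i)\le\varepsilon^3$ and (2) for $v$. The revenue is at least $(1-C\varepsilon)/\lambda^2$. □

## C. Proof of Theorem 5.2

Constants here may depend on $W$ and $a$. Fix $L>1$, set $\beta=L^{-2}$ and $\ell=Lh$, and write $u=u_h$ and $k=k_h$.

Take a smooth nonnegative partition of unity $\vartheta_z(x)=\vartheta(x/\ell-z)$, $z\in\mathbb Z^n$, with $\vartheta$ supported in $[-1,1]^n$. Only indices with $\vartheta_za\not\equiv0$ are considered. Let $E_z=\ell(z+[-2,2]^n)$. Let $A_z$ be the set of allocations of entries which are optimal somewhere in $E_z$, and let $d_z=\operatorname{diam}A_z$. All subgradients on $E_z$ lie in $\operatorname{conv}A_z$. Integrating by parts against a cutoff supported in $E_z$ gives
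$$\mu_u(\operatorname{supp}\vartheta_z)\le Cd_z\ell^{n-1}.\tag{3}$$

**Step 1: total oscillation.** The claim is
$$\sum_zd_z\ell^{n-1}\le C.\tag{4}$$
Let $r=16\sqrt n\,\ell$. Let $\phi(x)\ge0$ be the average of $u$ over the ball $B(x,r)$ minus $u(x)$; this is the cluster cost of that ball. Moving the averaging onto a fixed smooth cutoff shows that the integral of $\phi$ over a fixed bounded set is at most $Cr^2$.

Now fix $x\in E_z$, and subtract from $u$ a supporting affine function at $x$. The result is nonnegative and convex, so by Jensen's inequality it is at most $2^n\phi(x)$ on $B(x,r/2)$. Its subgradients on $B(x,r/4)\supseteq E_z$ therefore have norm at most $C\phi(x)/r$. Thus $d_z\le C\phi(x)/\ell$. Integrating over $E_z$ and summing proves (4).

**Step 2: fat blocks.** Call $z$ *fat* if $d_z>0$ and $\operatorname{conv}A_z$ contains a ball $B(q_z,\beta d_z)$. The claim is
$$\sum_{z\text{ fat}}d_z\le C_\beta(k+1)^{1-1/n}.\tag{5}$$
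For $z\ne z'$, let $e=(z-z')/|z-z'|$. Monotonicity of $\partial u$ gives
$$|z-z'|\,\langle g-g',e\rangle\ge-4\sqrt n\,|g-g'|\qquad(g\in A_z,\ g'\in A_{z'}).\tag{6}$$

Suppose $z,z'$ are fat and their half-radius balls intersect. Then $|g-g'|\le d_z+d_{z'}$ in (6). With this replacement on the right, (6) extends to the convex hulls. Substitute $g=q_z-\beta d_ze$ and $g'=q_{z'}+\beta d_{z'}e$, for which $\langle g-g',e\rangle\le-\beta(d_z+d_{z'})/2$. This yields $|z-z'|\le8\sqrt n/\beta$. The half-radius balls thus have bounded overlap. They lie in $[0,1]^n$, so $\sum_{\text{fat}}d_z^n\le C_\beta$.

Next, partition the closed unit ball into at most $C_\beta$ cells of diameter at most $\beta$. Label each fat $z$ by some $g_z\in A_z$ and by the cell containing $y_z=(q_z-g_z)/d_z$. Suppose $z\ne z'$ have the same label. Use (6) with $g'=g_z$, bound $|g-g'|$ by $d_z$, and extend to $g=q_z-\beta d_ze$. This and the symmetric argument give
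$$|z-z'|\big(\langle y_z,e\rangle-\beta\big)\ge-4\sqrt n,\qquad|z-z'|\big(-\langle y_{z'},e\rangle-\beta\big)\ge-4\sqrt n.$$
Adding them again yields $|z-z'|\le8\sqrt n/\beta$. So there are at most $C_\beta(k+1)$ fat indices, and Hölder's inequality proves (5).

By (3) and (5), the fat indices contribute at most $C_\beta((k+1)\ell^n)^{1-1/n}$ to the integral in the theorem. This tends to zero.

**Step 3: the other blocks.** If $z$ is not fat, John's ellipsoid theorem gives a unit vector $v$ along which $\operatorname{conv}A_z$ has width at most $2n\beta d_z$. So on $E_z$, the derivative $\partial_vu$ is within $2n\beta d_z$ of a constant.

The set $\Omega$ contains only finitely many bases of $\mathbb R^n$. Hence there is $\varrho>0$, depending only on $\Omega$, such that the frequencies with $|\langle\omega,v\rangle|<\varrho$ lie in a hyperplane $H$ through the origin. The part $W_H$ contributes at most $\xi\int\vartheta_z|a|\,d\mu_u$.

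For $\omega\in\Omega\setminus H$, put $\Phi=\vartheta_za\,e^{\mathrm i\langle\omega,x\rangle/h}$. Then
$$\Phi=\frac h{\mathrm i\langle\omega,v\rangle}\Big(\partial_v\Phi-e^{\mathrm i\langle\omega,x\rangle/h}\,\partial_v(\vartheta_za)\Big).$$
By (3), the second term has integral at most $CL^{-1}d_z\ell^{n-1}$ in absolute value against $\partial_i\partial_ju$. For the first,
$$h\Big|\int\partial_v\Phi\,d(\partial_i\partial_ju)\Big|=h\Big|\int\partial_i\partial_j\Phi\cdot(\partial_vu-\text{const})\Big|\le Ch^{-1}\ell^n\beta d_z=CL^{-1}d_z\ell^{n-1}.$$
By (4), these errors sum to at most $C/L$, with $C$ independent of $L$. Let $h\to0$ and then $L\to\infty$. □

## D. Proof of Theorem 6.1

Write $x=t\theta$ with $\theta>0$ and $\sigma(\theta)=1$, so that $dx=t^{n-1}dt\,d\theta$. Put $[x]=\prod_ix_i$. The function
$$V^\circ(t):=t^{2n}e^{-t}-\int_t^\infty r^{2n-1}e^{-r}\,dr$$
is negative at zero, vanishes at infinity, and has derivative $(2n+1-t)t^{2n-1}e^{-t}$. So it has a unique zero $p^\circ\in(0,2n+1)$ and is positive afterwards. Fix $p_1\in(p^\circ,2n+1)$ and $T=4n$. In this appendix $\eta$ is small, and constants do not depend on it.

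**Step 1: the density.** For $p\in[p^\circ/2,\,2n+1]$ and $t\ge0$, define
$$f(t):=t\exp\Big(-\int_0^t\lambda\Big)\min\{1,(1/\eta-t)_+\},\qquad\lambda(r):=\begin{cases}0&r\le\eta,\\(2n+1)/r&|r-p|\le\eta^2,\\1&\text{otherwise.}\end{cases}$$
For $x>0$ with $\sigma(x)<1/\eta-1$,
$$m(x)=\Big(2n+1-\sum_ix_i\lambda(x_i)\Big)\bar f(x).\tag{7}$$
This vanishes on $Q$. Next let
$$V(\theta,t):=t^n\bar f(t\theta)-\int_t^\infty r^{n-1}\bar f(r\theta)\,dr,\qquad\text{so that}\qquad\partial_tV=t^{n-1}m(t\theta).$$
Apart from the cutoff factors, $\bar f(x)=[x]e^{-\sigma(x)+O(\eta)}$. Therefore $V(\theta,t)/[\theta]\to V^\circ(t)$ as $\eta\to0$, uniformly in $\theta,t,p$. By the intermediate value theorem, $p=p(\eta)\to p^\circ$ can be chosen so that $Y(\theta):=V(\theta,p)$ satisfies
$$\int Y\,d\theta=0,\qquad\sup_\theta|Y(\theta)|/[\theta]\to0.\tag{8}$$

**Step 2: a nonnegative multiplier.** For $t\ge p$, let
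$$Z(\theta,t):=V(\theta,t)-Y(\theta)\min\{1,(T+1-t)_+\}.$$
The claim is that $Z\ge0$, with strict inequality on $O:=\{x\in\operatorname{int}K:\sigma>p\}\setminus Q$. Note that $Z=\int_p^tr^{n-1}m(r\theta)\,dr$ for $t\le T$. Call a coordinate *special* if it is within $\eta^2$ of $p$.

- Suppose $\sigma\le p+\eta/2$. A point with a special coordinate then lies in $Q$, where $m=0$. At every other positive point, (7) gives $m\ge(2n+1-\sigma)\bar f>0$. This proves the claim for $t\le p+\eta/2$.
- Suppose $p+\eta/2\le t\le p_1$. On $[p,p_1]$, the ratio $r^{n-1}m(r\theta)/[\theta]$ is at least $c$ when no coordinate is special, and at least $-C$ always. The radii with a special coordinate have total length at most $C\eta^2$. So $Z/[\theta]\ge c\eta-C\eta^2>0$.
- For $p_1\le t\le T+1$, uniform convergence and (8) give $Z\ge c[\theta]$.
- For $r\ge t\ge T+1$, the cutoffs are nonincreasing, so $\bar f(r\theta)\le2(r/t)^ne^{t-r}\bar f(t\theta)$. Since $\int_t^\infty r^{2n-1}e^{-r}dr\le2t^{2n-1}e^{-t}$, this gives $Z=V\ge(t-4)t^{n-1}\bar f(t\theta)$.

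**Step 3: a weighted Poincaré inequality.** Let $E=\{x\ge0:T\le\sigma\le T+1\}$ and $E_0=\{x\in E:x\ge\mathbf 1\}$. If $\psi$ is Lipschitz and coordinatewise nondecreasing, with average $\psi_0$ over $E_0$, then
$$\int_E[x]\,|\psi-\psi_0|\le C\int_E[x]\,\langle x,\nabla\psi\rangle.\tag{9}$$
To see this, take $x\in E$, $x'\in E_0$, and $y=(1-s)x+sx'\in E$. Then $[x]\le C[y]$ and $y_i\ge s$ for all $i$. For almost every pair,
$$[x]\,|\psi(x)-\psi(x')|\le C\sum_i\int_0^1[y]\,\partial_i\psi(y)\,ds.$$
Integrate over $x$ and $x'$. For $s\le1/2$ change variables from $x$ to $y$, and otherwise from $x'$ to $y$. The Jacobian factor is at most $2^n$, so the $i$th term is at most
$$C\int_0^1\int_{E\cap\{y_i\ge s\}}[y]\,\partial_i\psi\,dy\,ds\le C\int_E[y]\,y_i\,\partial_i\psi\,dy.$$
This proves (9).

**Step 4: optimality.** For $u\in\mathcal U$, the function $\psi=\sigma-p-u$ is coordinatewise nondecreasing. Use (1) and integrate by parts along rays, noting that $Z$ vanishes at $t=p$ and for large $t$:
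$$R(u_0)-R(u)=\int_{\sigma<p}u\,m+\iint_{t>p}Z\,\partial_t\big(\psi(t\theta)\big)\,dt\,d\theta+\iint_{T<t<T+1}Y\,\psi(t\theta)\,dt\,d\theta.$$
By (8), $\psi$ may be replaced with $\psi-\psi_0$ in the last term. By (8), (9), and the bound $Z\ge c[\theta]$ on $E$, its absolute value is then at most half the middle term once $\eta$ is small. The first two terms are nonnegative by Step 2, so $u_0$ is a maximizer.

For any maximizer, both of those terms vanish. Thus $u=0$ on $\{x\ge0:\sigma<p\}\setminus Q$. Also $\langle x,\nabla\psi\rangle=0$, and hence $\nabla\psi=0$, almost everywhere on $O$. The open set $O$ is connected: raising the second-largest coordinate of a point of $O$ avoids $Q$ and leads into the convex subset $\{\sigma>p+n\eta\}\cap\operatorname{int}K$. So $\psi$ is constant on $O$, and continuity at $(p/n)\mathbf 1$ makes the constant zero. Hence $u=u_0$ on $K\setminus Q$. Finally, $u$ is nonnegative and convex and agrees with $\sigma-p$ on an open set, so $u\ge u_0$. □

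## E. Proofs for Section 7

Expanding the product gives
$$\bar f_h=(1+h\Lambda\sigma)\bar f+\sum_\omega(a_\omega+ha'_\omega)\,e^{\mathrm i\langle\omega,x\rangle/h}+O(h^2).$$
The sum is over nonzero $\omega$ whose coordinates are $0$ or $\pm\omega_{j,l}$. The amplitude $a_\omega$ is a real constant times a product of factors, namely $f(x_i)$ where $\omega_i=0$ and $\chi_j(x_i)$ where $\omega_i=\pm\omega_{j,l}$. It is Lipschitz, vanishes outside $\operatorname{int}K$, and does not depend on $\kappa$ or $\Lambda$. The $a'_\omega$ are bounded and do not depend on $h$.

Put $T_\omega(u):=h^{-1}\int s_u\,a_\omega e^{\mathrm i\langle\omega,x\rangle/h}$. By the Riemann–Lebesgue lemma, uniformly over $\mathcal U$ as $h\to0$,
$$G_h(u)=\frac{R(u)-R(u_0)}h+\Lambda\big(J(u)-J(u_0)\big)+\sum_\omega T_\omega(u)+o(1).\tag{10}$$
If $\langle\omega,v\rangle\ne0$, integration by parts along $v$ gives, with the same uniformity,
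$$T_\omega(u)=\frac{\mathrm i}{\langle\omega,v\rangle}\int a_\omega e^{\mathrm i\langle\omega,x\rangle/h}\,\langle v,(D^2u)x\rangle+o(1).\tag{11}$$
Finally, suppose $u=u_0$ on $K\setminus Q$. Since $m=0$ on $Q$, (1) gives
$$R(u)=R(u_0),\qquad J(u)-J(u_0)=-\int(u-u_0)\,\sigma\bar f.\tag{12}$$
Below, $C_M$ depends only on $n$ and $M$.

### E.1. Proof of Proposition 7.2

**The cap.** Write $r=\sigma-p$. For small $\gamma\in(0,\rho)$, define
$$\Gamma(x):=\frac r2+\frac{r^2}{8\gamma}+\gamma\Big(\frac14-\frac1\rho\sum_{j\ge2}x_j+\frac1{4\rho^2}\sum_{j\ge2}x_j^2\Big)$$
and $N:=\{x\ge0:|r|\le\gamma,\ \sum_{j\ge2}x_j\le\rho\}\subseteq Q$.

On $N$, the bracket is at most $1/4$. It is negative when $\sum_{j\ge2}x_j=\rho$, and at least $1/8$ when $\sum_{j\ge2}x_j\le\rho/8$. Since $u_0=(r+|r|)/2$, it follows that

- $\Gamma<u_0$ on the boundary of $N$ relative to the orthant, and
- $\Gamma>u_0$ on the part of $I_1\times\dots\times I_n$ where $|r|\le\gamma/4$.

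Let $\hat u=\max\{u_0,\Gamma\}$ on $N$, and $\hat u=u_0$ on the rest of the orthant. This function is locally convex, hence convex. For small $\gamma$, $\nabla\Gamma\in[1/8,7/8]^n$ on $N$, so composing with $x\mapsto x_+$ extends $\hat u$ to a member of $\mathcal U$. By (12), $R(\hat u)=R(u_0)$ and $J(\hat u)-J(u_0)\ge-C\gamma$.

Next, $T_\omega(\hat u)\to0$ for every $\omega$. In $\operatorname{int}K$, the measure $D^2\hat u$ consists of a bounded density and surface densities on the hyperplane $\{r=0\}$ and the ellipsoids $\{\Gamma=0\}$ and $\{\Gamma=r\}$. The image of each part under $x\mapsto\langle\omega,x\rangle$ is absolutely continuous, except for the hyperplane when $\omega$ is parallel to $\mathbf 1$. In that case $a_\omega$ is supported in some $I_j^n$, which misses the hyperplane. Now apply the Riemann–Lebesgue lemma in (11). By (10),
$$\liminf_{h\to0}G_h(\hat u)\ge-C\Lambda\gamma.$$

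**The oscillation.** Let $a=\prod_j\chi_j(x_j)$ and $A=(8\cdot2^{n/2}\max a)^{-1}$. Fix a smooth $b:\mathbb R\to[0,1]$ supported in $(-1/4,1/4)$, with $b(0)=1$. With $W$ from Example 5.3 and $\Omega$ its frequency set, put
$$\zeta_h(x):=\frac{Ah^2}\gamma\,a(x)\,b(r/\gamma)\operatorname{Im}W(x/h).$$
This is supported where $\hat u=\Gamma>u_0$. Every $\omega\in\Omega$ is $\mathbf 1+O(\kappa)$, so
$$D^2\zeta_h=-\frac A\gamma\,a\,b(r/\gamma)\operatorname{Im}W(x/h)\,\mathbf 1\mathbf 1^\top+O(C_M\kappa/\gamma)+O(h).$$
Up to these errors,
$$D^2(\Gamma+\zeta_h)\succeq\frac{\mathbf 1\mathbf 1^\top}{8\gamma}+\frac\gamma{2\rho^2}\operatorname{diag}(0,1,\dots,1)\succ0.$$
Also $\nabla\zeta_h=O(h)$. Hence $\hat u+\zeta_h\in\mathcal U$, provided $\kappa$ is small in terms of $M$ and $\gamma$, and $h$ is small.

Adding $\zeta_h$ changes the payment by
$$\frac{Ah}\gamma\,a\,b(r/\gamma)\sum_{\omega\in\Omega}c_\omega\langle\omega,x\rangle\cos(\langle\omega,x\rangle/h)+O(h^2).$$
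Divide by $h$ and integrate against $\bar f_h$. Only matching frequencies survive as $h\to0$, and $a_{\pm\omega}=c_\omega a$ for $\omega\in\Omega$. Therefore
$$G_h(\hat u+\zeta_h)-G_h(\hat u)\to\frac A\gamma\int a^2\,b(r/\gamma)\sum_{\omega\in\Omega}c_\omega^2\langle\omega,x\rangle\,dx\ \ge\ \frac A\gamma\int a^2\,b(r/\gamma)\,\sigma\,dx.$$
The function $a$ is positive at the point $(b_1,\dots,b_n)$ of $\{r=0\}$. So as $\gamma\to0$, the right side tends to a positive number $4c_0$ depending only on $n$. Given $M$ and $\Lambda$, choose $\gamma$ so that the right side exceeds $3c_0+C\Lambda\gamma$, and then take $\kappa$ small. □

### E.2. Proof of Proposition 7.3

Let $\mathsf D(u):=\int_K|\nabla u-\nabla u_0|$, a bounded continuous function on $\mathcal U$. The terms $T_\omega$ fall into three classes.

**Coordinates not all of one strict sign.** Some $v=e_i-e_j$ has $|\langle\omega,v\rangle|\ge1$. Since $\partial_vu_0=0$,
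$$\int|a_\omega|\,d(\partial_v^2u)=-\int\partial_v|a_\omega|\,(\partial_vu-\partial_vu_0)\le C_M\mathsf D(u).$$
Apply Cauchy–Schwarz for the positive semidefinite measure $D^2u$ in (11). This gives $|T_\omega(u)|\le C_M\sqrt{\mathsf D(u)}+o(1)$.

**One strict sign, with interval indices not a permutation.** Here $a_\omega$ is supported in a box on which $\nabla u_0$ is constant. Integration by parts gives $\int|a_\omega|\,d\mu_u\le C_M\mathsf D(u)$, and (11) with $v=e_1$ gives the same bound as before.

**One strict sign, with interval indices a permutation $\pi$.** The positive frequencies sum to $a_\pi(x)W_\pi(x/h)$, where $a_\pi=\prod_i\chi_{\pi(i)}(x_i)$ and $W_\pi$ is $W$ with permuted arguments. The negative frequencies give the complex conjugate. Use (11) with $v=e_1$, noting that $1/\omega_1=1+O(\kappa)$. The positive frequencies then contribute
$$\mathrm i\sum_l\int x_l\,a_\pi(x)\,W_\pi(x/h)\,d(\partial_1\partial_lu)+O(C_M\kappa)+o(1).$$
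For $u=u_h$, Theorem 5.2 and Example 5.3 bound the upper limit of each integral, in absolute value, by $CM^{-1/2}$. Here $C$ does not depend on $M$.

Now pass to a subsequence along which $G_h(u_h)$ tends to its upper limit and $u_h\to u\in\mathcal U$. If $u$ does not maximize $R$, this limit is $-\infty$ by (10). Otherwise, use $R(u_h)\le R(u_0)$ in (10) to get
$$\limsup G_h(u_h)\le CM^{-1/2}+C_M\kappa+\Big(C_M\sqrt{\mathsf D(u)}-\Lambda\big(J(u_0)-J(u)\big)\Big).$$

Choose $M$ with $CM^{-1/2}\le c_0/3$. By Theorem 6.1 and (12), every maximizer has $J(u_0)-J(u)\ge0$, with equality only if $\mathsf D(u)=0$. The maximizers with $C_M\sqrt{\mathsf D(u)}\ge c_0/3$ form a compact set, so $J(u_0)-J(u)$ is bounded away from zero on it. A large $\Lambda$ therefore makes the bracket at most $c_0/3$ for every maximizer. Finally, take $\kappa\le c_0/(3C_M)$. □
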